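# Markov Random Field Categories as Noisy Measurement Models: Matching Bounds on the Noise

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Psychological theories of categorization usually begin by rating how well a novel case fits a single category. Exemplar theories (Medin & Schaffer, 1978; Nosofsky, 1984) compare the case with remembered instances, and feature matching theories (Minda & Smith, 2001) compare it with a prototype. Danks (2004) gave both kinds of rating a probabilistic reading for binary features (see also Nosofsky, 1990). A feature matching model is a Markov Random Field (MRF) with pairwise interactions. An exemplar model gives the probability of seeing the case when an exemplar is drawn at random and its features are measured with independent errors. The two theories thus perform one computation on two kinds of category model. How much further can this unification go? In particular, is an MRF category itself a noisy measurement of some exemplars?

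If the noise may vanish, the answer is trivially yes, since we can store every case with the right weight. But the noise is what makes an exemplar model generalize, so the real question is how much of it can be kept. I answer this question, in the worst case, for positive ratings that change by at most a fixed factor when one feature changes. The number of exemplars is unrestricted throughout.

With $m$ features and interactions of order at most $d$, the largest noise rate that is always attainable has order $1/\min\{m,d^2\}$, with constants depending only on that factor. At any fixed order, then, the noise need not shrink as features are added. The matching example is a category with one exceptional case. For feature matching models I find the exact limit. I also find it at every order when all interactions favor the prototype, and there the rate is $d^{-1+o(1)}$. None of these limits can be avoided by distributing attention unevenly or by accepting an approximate fit.

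The closest mathematical work concerns zeros of partition functions. Scott & Sokal (2005) explain how positivity at negative arguments governs the existence of probability distributions in the Lovász local lemma. Zero-free regions for higher-order interactions are given by Barvinok (2015, 2026), Barvinok & Barvinok (2021), and Neumann (2025). These regions all require a bound on the *sum of the strengths* of the interactions involving each feature. From order three onward, that sum can be arbitrarily large even though no feature has a large effect on the rating. The main technical result here is a zero-free disc that needs only a bound on this effect, and whose radius has the optimal dependence on $d$.

## 2. Exemplar Models and Markov Random Fields

A case is a vector $X\in\{0,1\}^m$, which we identify with its set of present features. For a set $A$ of features, let $X^A=\prod_{i\in A}X_i$. Every function $g$ on cases has a unique expansion $\sum_A g_AX^A$, and its *degree* is the largest $|A|$ with $g_A\ne0$. We call $g$ *$\ell$-Lipschitz* if changing one feature changes $g$ by at most $\ell$.

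*Ratings* $R$ are a positive function on cases, defined up to a constant factor. The *order* of $R$ is the degree of $\log R$. For example, a positive MRF whose cliques have at most $d$ variables has order at most $d$, though low order is also compatible with large cliques. The *steepness* of $R$ is the least $\ell$ for which $\log R$ is $\ell$-Lipschitz. Steepness can be read directly from the ratings, without fitting any model. We assume throughout that $\ell>0$ and $d\ge2$.

An *exemplar model* for $R$ consists of weights $W_E\ge0$ and parameters $s_i\in(0,1]$ such that
$$R(X)\propto\sum_{E\in\{0,1\}^m}W_E\prod_{i:\,X_i\ne E_i}s_i .$$
(A parameter $s_i>1$ can be replaced by $1/s_i$ after reversing feature $i$ in every exemplar.) By Theorem 3 of Danks (2004), this is a noisy measurement model in which feature $i$ is misread with probability $s_i/(1+s_i)$.

Define the *specificity* of the model to be $\frac1m\sum_i\log(1/s_i)$. In the usual parametrization by attention weights that sum to one (Nosofsky, 1984), this is the overall scale parameter divided by $m$. High specificity means little generalization. Let $c(R)$ be the infimum of the specificities of all exemplar models for $R$. We can now state the main result. (Proofs are collected in the Appendix.)

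> **Theorem 1:** (i) Any ratings on $m$ features with order at most $d$ and steepness at most $\ell$ have an exemplar model in which every $s_i$ equals
> $$\frac{e^{-\ell}}{\min\{m,\ 300(1+\ell)^2d^2\}} .$$
> (ii) There is a constant $C(\ell)$ such that, for all $m$ and $d$, some such ratings force $\frac1m\sum_i s_i\le C(\ell)/\min\{m,d^2\}$ in every exemplar model.
>
> Hence the supremum of $c(R)$ over these ratings is $\log\min\{m,d^2\}$, up to an additive term bounded in terms of $\ell$ alone.

The example in (ii) rates one case low and all other cases about equally. Interactions of order $d$ can carve out such an exception on about $d^2$ features. Noise much larger than $1/d^2$ would fill it in from the neighboring cases. Part (i) is harder, and rests on the following theorem.

> **Theorem 2:** Let $f$ be a real $\ell$-Lipschitz function of degree at most $d$ on $\{0,1\}^m$. Then
> $$\sum_X z^{|X|}e^{f(X)}\ne0\qquad\text{for all complex } z \text{ with } |z|\le\frac{e^{-\ell}}{300(1+\ell)^2d^2}.$$
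> For fixed $\ell$, no radius that is valid for all $m$ has larger order than $1/d^2$.

For comparison, Barvinok (2026) obtains order $1/d$ under a stronger hypothesis: $f$ is a sum of functions of at most $d$ variables each, and the Lipschitz constants of the summands involving any one variable have a bounded sum. To see the difference, take $\pm1$-valued features $\xi_0,\xi_i,\xi'_j$ and an $n\times n$ Hadamard matrix $H$. The cubic $n^{-3/2}\xi_0\sum_{i,j}H_{ij}\xi_i\xi'_j$ is 2-Lipschitz, but the absolute values of its coefficients sum to $\sqrt n$. Theorem 2 covers such functions uniformly in $n$, and shows that the weaker hypothesis changes the exponent.

Theorem 1 also applies to causal model theory, since the logarithm of a Bayes net distribution is a sum of terms that each involve one variable and its parents.

> **Corollary 1:** Let a Bayes net with at most $p\ge1$ parents per variable define a positive distribution of steepness at most $\ell$. Then that distribution has an exemplar model with every $s_i\ge e^{-\ell}/(300(1+\ell)^2(p+1)^2)$.

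## 3. Feature Matching Models

Take the prototype to be the case with all features present. A *feature matching model of order $d$* has the form
$$S(X)=\prod_{1\le|A|\le d}(\sigma_A)^{1-X^A},\qquad\sigma_A>0 .$$
Danks's models are those with $d=2$, and for them the limit can be computed exactly. Let
$$c^*(\ell)=\sqrt{\ell^2+2\ell}+\log\left(1+\ell+\sqrt{\ell^2+2\ell}\right).$$

> **Theorem 3:** Every feature matching model of order 2 and steepness at most $\ell$ has an exemplar model with all $s_i=e^{-c^*(\ell)}$. The ratings $R_m(X)=\exp\big(\ell|X|(m-|X|)/m\big)$ belong to this class, and $c(R_m)\to c^*(\ell)$ as $m\to\infty$.

Suppose, for instance, that no feature can more than double a rating. Independent features can then always be represented with an error rate of $1/3$. With pairwise interactions, the largest common error rate that always works is about $0.077$.

Parts of Theorem 3 are implicit in earlier work. Its first half can also be extracted from Neumann's (2025) criterion. When all $s_i$ are equal, its example leads to the multiplicative Hermite polynomials, whose limiting zero distribution is given by Kabluchko (2025). The argument here allows arbitrary unequal $s_i$, and it extends to higher orders as follows.

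Danks notes that a psychologically sensible model penalizes every mismatch with the prototype. Accordingly, call $S$ *sensible* if all $\sigma_A\le1$. Define
$$c_d^+(\ell)=\min_{u>0,\ w>1}\ \max\left\{\log\frac{1+u}{u}+\ell w^{d-1},\ \ \log\frac{w}{w-1}+\ell uw^{d-2}\right\}.$$

> **Theorem 4:** Every sensible feature matching model of order $d$ and steepness at most $\ell$ has an exemplar model with all $s_i=e^{-c_d^+(\ell)}$. Conversely, divide $dn$ features into $d$ blocks of size $n$, and let $M_b$ be the fraction of block $b$ that is present. The ratings $R_n=\exp(n\ell M_1\cdots M_d)$ belong to this class, and $c(R_n)\to c_d^+(\ell)$ as $n\to\infty$. For fixed $\ell$, $c^+_d(\ell)/\log d\to1$ as $d\to\infty$.

At high orders, then, requiring the interactions to favor a prototype asymptotically halves the worst-case specificity, from $2\log d$ to $\log d$.

## 4. Approximate Models

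One might suspect that these lower bounds come from demanding an exact fit. To see that they do not, let $R^{\otimes N}$ be the product of $N$ copies of $R$ on disjoint sets of features. This product has the same order and steepness as $R$, and it is a sensible feature matching model if $R$ is.

> **Theorem 5:** If $0<c'<c(R)$, then there is a $\delta>0$ with the following property. For every $N$, every normalized exemplar model of specificity at most $c'$ has total variation distance at least $1-2e^{-\delta N}$ from the normalization of $R^{\otimes N}$.

Below each of our limits, there are therefore categories with which every exemplar model has almost no overlap.

## 5. Conclusion

For ratings of bounded order and steepness, Danks's two kinds of category model are nested: each such MRF is a noisy measurement model, at a noise rate that does not depend on the number of features. Within this class, an experiment on single-category ratings can reject all exemplar models only if it constrains something further, such as their specificity or their stored exemplars. The results above say how low the specificity must be, and they supply categories that then separate the theories.

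Two questions remain. For unrestricted interactions of order three or more, I have found the worst-case specificity only up to an additive constant depending on $\ell$. Also, like Danks, I have considered only the rating stage. A choice between categories may depend only on ratios of ratings, and my lower bounds do not automatically transfer to those ratios.

## Appendix

### Proofs of Markov Random Field Theorems

For $t\in[0,1]^m$ and a case $E$, define
$$\Lambda_t(E)=\sum_XR(X)\prod_{i:\,X_i\ne E_i}(-t_i).$$

**Lemma 1:** (a) If $R$ has an exemplar model with parameters $s$, and $0\le t_i\le s_i$ for all $i$, then $\Lambda_t(E)\ge0$ for all $E$. (b) If $t\in(0,1)^m$ and $\Lambda_t(E)\ge0$ for all $E$, then $R$ has an exemplar model with parameters $t$.

**Proof of Lemma 1:** Let $J(s)=\begin{pmatrix}1&s\\ s&1\end{pmatrix}$. An exemplar model is an equation $R=\big(\bigotimes_iJ(s_i)\big)W$ with $W\ge0$, and $\Lambda_t=\big(\bigotimes_iJ(-t_i)\big)R$. The entries of $J(-t_i)J(s_i)$ are $1-t_is_i$ and $s_i-t_i$, which gives (a). Since $J(t_i)J(-t_i)$ is $1-t_i^2$ times the identity, the weights $\Lambda_t$ give (b). ■

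The next lemma replaces the usual bound on the sum of the interaction strengths. It treats functions on cases as diagonal matrices so that they can be rotated, a device used by Ben Efraim & Lust-Piquard (2008) for Poincaré inequalities.

We need *Bernstein's inequality* (Boas, 1954, ch. 11): if $\varphi(t)$ is a finite linear combination of exponentials $e^{\mathrm i\lambda t}$ with real frequencies $|\lambda|\le L$, then $\sup_{t\in\mathbb R}|\varphi^{(n)}(t)|\le L^n\sup_{t\in\mathbb R}|\varphi(t)|$. Pairing with unit vectors shows that it also holds for matrix-valued $\varphi$ in the operator norm $\|\cdot\|$.

**Lemma 2:** Let $g$ be a complex function of degree at most $k$, and let $h$ be a real $\ell$-Lipschitz function of degree at most $d$. For all $j\ge1$ and $n\ge0$,
$$\left|\sum_{|A|=j}g_A\,\big(h(A)-h(\varnothing)\big)^n\right|\le\frac{(2k)^j}{j!}\,(j\ell)^n\,\frac{(2k+2dn)^j}{j!}\,\max|g| .$$

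**Proof of Lemma 2:** We work with matrices on $(\mathbb C^2)^{\otimes m}$, whose rows and columns are indexed by cases. Call a matrix *$r$-local* if it is a sum of matrices that each act on at most $r$ tensor factors. As diagonal matrices, $g$ is $k$-local with norm $\max|g|$, and $h$ is $d$-local. Let
$$U(t)=\begin{pmatrix}\cos t&-\sin t\\ \sin t&\cos t\end{pmatrix}^{\otimes m}.$$
Near $t=0$, its entries satisfy
$$U(t)_{C,A}=(-1)^{|A\setminus C|}\,t^{|A\triangle C|}\,(1+O(t^2)).\tag{1}$$
Let $D_j(Q)$ be the coefficient of $t^j$ in the Taylor series of $U(t)^{\mathsf T}QU(t)$. If $Q$ is $r$-local, then this function takes $r$-local values, has constant norm, and has frequencies at most $2r$ in absolute value. So $D_j(Q)$ is $r$-local, and Bernstein's inequality gives
$$\|D_j(Q)\|\le\frac{(2r)^j}{j!}\|Q\|.\tag{2}$$

*Step 1.* Put $G=D_j(g)$. The $(A,B)$ entry of $U^{\mathsf T}gU$ is $\sum_CU_{C,A}\,g(C)\,U_{C,B}$. By (1), this is $O(t^{|A\triangle B|})$, so $G_{A,B}=0$ whenever $|A\triangle B|>j$. If $|A|=j$ and $B=\varnothing$, only the sets $C\subseteq A$ contribute at order $t^j$. By Möbius inversion,
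$$G_{A,\varnothing}=\sum_{C\subseteq A}(-1)^{|A\setminus C|}g(C)=g_A .$$

*Step 2.* The function $e^{\mathrm ith}Ge^{-\mathrm ith}$ has constant norm, because $h$ is real. Its entries are $G_{A,B}\,e^{\mathrm it(h(A)-h(B))}$. By Step 1 and the Lipschitz condition, all of its frequencies are at most $j\ell$ in absolute value. Differentiating $n$ times at zero shows that the matrix
$$H_{A,B}=G_{A,B}\,(h(A)-h(B))^n$$
has norm at most $(j\ell)^n\|G\|$. Since $H$ is obtained from $G$ by taking $n$ commutators with $h$, it is $(k+dn)$-local.

*Step 3.* Let $H'$ keep the entries of $H$ with $|A|-|B|=j$ and have zeros elsewhere. With $P(\phi)=\mathrm{diag}(1,e^{\mathrm i\phi})^{\otimes m}$, we have
$$H'=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ij\phi}P(\phi)HP(\phi)^{-1}\,d\phi .$$
So $H'$ is $(k+dn)$-local and $\|H'\|\le\|H\|$. In the $(\varnothing,\varnothing)$ entry of $U^{\mathsf T}H'U$, a nonzero entry $H'_{A,B}$ is multiplied by $t^{j+2|B|}(1+O(t^2))$. Therefore
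$$D_j(H')_{\varnothing,\varnothing}=\sum_{|A|=j}H_{A,\varnothing}=\sum_{|A|=j}g_A\,(h(A)-h(\varnothing))^n .$$
The lemma follows from (2) applied to $H'$, the bound in Step 2, and (2) applied to $g$. ■

**Proof of Theorem 2:** We use the classical Mayer-Montroll equations and a contraction argument (see Ruelle, 1969, ch. 4), but in a norm suited to Lemma 2. Fix $z$ in the stated disc, and let $\Gamma(g)=\sum_Xz^{|X|}e^{f(X)}g(X)$. We must show that $\Gamma(1)\ne0$. Define a linear operator by
$$(\mathcal Kg)(Y)=\sum_{A\ne\varnothing,\ A\cap Y=\varnothing}g_A\,z^{|A|}\,e^{f(Y\cup A)-f(Y)} .$$
In $\Gamma(X^A)$, write each $X\supseteq A$ as a disjoint union $Y\cup A$. Summing over $A$ gives
$$\Gamma(g)=g_\varnothing\,\Gamma(1)+\Gamma(\mathcal Kg).\tag{3}$$

Put $\theta=1/(6d(1+\ell))$, and define
$$\|g\|_*=\inf\left\{\sum_ke^{4\theta k}\max|g^{(k)}|\ :\ g=\sum_kg^{(k)},\ \deg g^{(k)}\le k\right\},$$
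where the sums are finite. This dominates $\max|g|$, and so is a norm on the finite-dimensional space of complex functions on cases.

Suppose that $g$ has degree at most $k$. Expanding the exponential gives
$$\mathcal Kg=\sum_{j\ge1}\sum_{n\ge0}\frac{z^j}{n!}\,\psi_{j,n},\qquad \psi_{j,n}(Y)=\sum_{|A|=j}g_A\,\big(f(Y\cup A)-f(Y)\big)^n\prod_{i\in A}(1-Y_i).$$
As a function of $Y$, $\psi_{j,n}$ has degree at most $j+dn$. To bound its values, fix $Y$ and apply Lemma 2 on the features outside $Y$, with $h(A)=f(Y\cup A)$ and with $g$ restricted to cases disjoint from $Y$. This restriction leaves $g_A$ unchanged when $A\cap Y=\varnothing$. Using $x^j/j!\le\theta^{-j}e^{\theta x}$ twice, we obtain
$$\max|\psi_{j,n}|\le\theta^{-2j}e^{4\theta k+2\theta dn}(j\ell)^n\max|g| .$$
Multiplying by $e^{4\theta(j+dn)}|z|^j/n!$ and summing yields
$$\|\mathcal Kg\|_*\le e^{4\theta k}\max|g|\sum_{j\ge1}q^j,\qquad q=|z|\,\theta^{-2}e^{4\theta}\exp\!\big(\ell e^{6\theta d}\big).$$
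Now $4\theta\le1/3$, and $\ell e^{6\theta d}=\ell e^{1/(1+\ell)}\le1+\ell$. Hence $q\le\frac{36}{300}e^{4/3}<\frac12$.

Applying this estimate to each term of a decomposition of $g$ shows that $\mathcal K$ has norm at most $q/(1-q)<1$ with respect to $\|\cdot\|_*$. If $\Gamma(1)=0$, then (3) gives $\Gamma(g)=\Gamma(\mathcal K^ng)\to0$ for every $g$. This is false when $g$ is the indicator of the case $\varnothing$. So $\Gamma(1)\ne0$.

The optimality of $1/d^2$ is shown at the end of the next proof. ■

**Proof of Theorem 1:** (i) Let all parameters equal $s$. Fix $E$ and put $f(X)=\log R(X\triangle E)$, which is $\ell$-Lipschitz and has degree at most $d$. Then $\Lambda_s(E)=Z(-s)$, where $Z(z)=\sum_Xz^{|X|}e^{f(X)}$. By Lemma 1(b), it suffices to show that $Z(-s)\ge0$.

If $s$ is the radius in Theorem 2, this holds because $Z(0)>0$ and $Z$ has no zero in $[-s,0]$. If $s=e^{-\ell}/m$, assign each set of odd size to the set obtained by deleting its largest element. Each even set receives at most $m$ odd sets. The term of each of these in $Z(-s)$ has absolute value at most $se^\ell=1/m$ times the term of the even set. So again $Z(-s)\ge0$.

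(ii) Put $\eta=1-e^{-\ell/2}$, $\tau=\log(3/\eta)$, and $\gamma=(4/\ell)\log(1+\eta^2/9)$. First consider $k$ features, where $1\le k\le\gamma d^2$. Following Nisan & Szegedy (1994), we approximate the indicator of one case using the Chebyshev polynomial $T_d$:
$$p(y)=\frac{T_d\big(1+2(1-y)/k\big)}{T_d(1+2/k)},\qquad R(X)=\exp\left(-\frac\ell2\,p(|X|)\right).$$
We have $p(0)=1$. Since $|T_d|\le1$ on $[-1,1]$ and $T_d(1+2/k)\ge1+2d^2/k$, we also have $|p(y)|\le\min\{1,\gamma/2\}$ for $1\le y\le k$. So $R$ has order at most $d$ and steepness at most $\ell$. Moreover, $R(\varnothing)=1-\eta$, and $|R(X)-1|\le\eta^2/9$ for every other $X$.

Suppose that an exemplar model for $R$ has $\sum_is_i\ge\tau$. Choose $0\le t_i\le s_i$ with $\sum_it_i=\tau$. Then
$$\Lambda_t(\varnothing)\le\prod_i(1-t_i)-\eta+\frac{\eta^2}9\prod_i(1+t_i)\le e^{-\tau}-\eta+\frac{\eta^2}9e^\tau=-\frac\eta3 ,$$
contrary to Lemma 1(a). Hence $\sum_is_i<\tau$.

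Now let $m$ be arbitrary, and set $C(\ell)=\tau(1+2/\gamma)$. If $\gamma d^2<1$, the claimed bound exceeds 1 and there is nothing to prove. Otherwise let $k=\lfloor\gamma d^2\rfloor\ge\gamma d^2/2$. Divide the features into $\lceil m/k\rceil$ blocks of size at most $k$, and multiply the examples for the blocks. Summing an exemplar model for the product over the features outside a block gives an exemplar model for that block with the same parameters. Thus
$$\frac1m\sum_is_i\le\tau\left(\frac1k+\frac1m\right)\le\frac{C(\ell)}{\min\{m,d^2\}} .$$
The statement about $c(R)$ follows from (i), (ii), and the arithmetic-geometric mean inequality.

Finally, suppose that the conclusion of Theorem 2 held for all $m$ with radius $\rho<1$. The proof of (i) would give exemplar models with all $s_i=\rho$. Taking $m=d^2$ in (ii) then gives $\rho\le C(\ell)/d^2$. ■

### Proofs of Feature Matching Model Theorems

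Lemma 3 constructs exemplar models, and Lemma 4 rules them out. The first is an induction in the style of Dobrushin and Sokal. It factors correlations as Bencs & Buys (2023) and Neumann (2025) do, and it interpolates along a segment as Barvinok & Barvinok (2021) do.

**Lemma 3:** Let $f=\log R$ and $I=[-u,w]$, where $u>0$ and $w>1$. Suppose that, for every feature $i$,
$$-\alpha\le\sum_{A\ni i}f_A\,p_A\le\beta$$
whenever each $p_A$ is a product of $|A|-1$ numbers from $I$. If $0<s<1$, $se^\beta\le u/(1+u)$, and $se^\alpha\le(w-1)/w$, then $R$ has an exemplar model with all $s_i=s$.

**Proof of Lemma 3:** Fix $E$, and extend $f$ to real arguments by its expansion. For a set $U$ of features and values $y\in[0,1]^{U^c}$ of the others, define
$$Z_U(y)=\sum_{x\in\{0,1\}^U}(-s)^{|\{i\in U:\,x_i\ne E_i\}|}\,e^{f(x,y)} .$$
When $Z_U(y)>0$, write $\langle\cdot\rangle_{U,y}$ for the average under these signed weights. We show by induction on $|U|$ that $Z_U(y)>0$ and $\langle X_i\rangle_{U,y}\in I$ for all $y$ and all $i\in U$. The case $U=\varnothing$ is immediate.

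Take $i\in U$, and put $U'=U\setminus\{i\}$. For $t\in[0,1]$, let $y_t$ extend $y$ by giving feature $i$ the value $t$. By induction, $\zeta(t)=Z_{U'}(y_t)$ is positive, and
$$\frac{\zeta'(t)}{\zeta(t)}=\sum_{A\ni i}f_A\,\big\langle X^{A\setminus\{i\}}\big\rangle_{U',y_t} .$$
Each bracket is a product of $|A|-1$ numbers from $I$. Indeed, a feature outside $U'$ contributes its value in $[0,1]$. A feature $j\in U'$ can be removed using
$$\langle X_jX^B\rangle_{U',y_t}=\langle X_j\rangle_{U',y_t}\,\langle X^B\rangle_{U'\setminus\{j\},\,(y_t,\,X_j=1)},$$
where the first factor lies in $I$ by induction. Integrating over $t$ gives $e^{-\alpha}\le\zeta(1)/\zeta(0)\le e^\beta$.

Now $Z_U(y)=\zeta(E_i)(1-\rho)$, where $\rho=s\,\zeta(1-E_i)/\zeta(E_i)$. If $E_i=0$, then $\rho\le u/(1+u)$ and $\langle X_i\rangle_{U,y}=-\rho/(1-\rho)\in[-u,0]$. If $E_i=1$, then $\rho\le(w-1)/w$ and $\langle X_i\rangle_{U,y}=1/(1-\rho)\in[1,w]$. In both cases $Z_U(y)>0$, which completes the induction. Taking $U$ to contain all features gives $\Lambda_s(E)>0$, and Lemma 1(b) applies. ■

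**Lemma 4:** Let $\Phi$ be a real polynomial in $k$ variables. Divide $kn$ features into $k$ blocks of size $n$, let $M=(M_1,\dots,M_k)$ list the fractions present, and let $R_n=\exp(n\Phi(M))$. Fix $\gamma_1,\dots,\gamma_k$ and $\eta>0$. Suppose that, for infinitely many $n$, $R_n$ has an exemplar model in which the average of $\log(1/s_i)$ over each block $b$ is at most $\gamma_b-\eta$. Then there is a $v\in(0,\infty)^k$ such that
$$\gamma_b\ge\log\frac{1+v_b}{v_b}+(\partial_b\Phi)(-v)\qquad\text{for all }b .$$

**Proof of Lemma 4:** All limits are taken along the given values of $n$. Put $t_i=e^{-\eta}s_i$ and $K=\max\{1,1/(e^\eta-1)\}$.

*Step 1: a mixture.* Expand $R_n(X)\prod_i(-t_i)^{X_i}$ using the exemplar model. Each exemplar contributes a product over features. The factor for feature $i$ takes the values $(1,-t_is_i)$ or $(s_i,-t_i)$ at $X_i=0,1$. Either pair is a positive multiple of $(1+u_i,-u_i)$ for some $u_i\in[0,K]$.

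Let $\pi_u$ be the signed product measure with factors $(1+u_i,-u_i)$. It has total mass 1. So the weights $R_n(X)\prod_i(-t_i)^{X_i}$ have a positive sum, and their normalization is $\mu=\mathbb E\,\pi_u$ for an ordinary random vector $u\in[0,K]^{kn}$. Let $V_b$ be the average of $u_i$ over block $b$.

*Step 2: averages under $\pi_u$.* Suppose that entire functions $H_n$ converge to $H$ locally uniformly on $\mathbb C^k$. We claim that, uniformly in $u$ and $i$,
$$\pi_u[H_n(M)]=H(-V)+o(1),\qquad\pi_u[X_iH_n(M)]=-u_iH(-V)+o(1).\tag{4}$$
A monomial of degree $r$ in $M$ is the average of $X_{i_1}\cdots X_{i_r}$ over indices chosen independently and uniformly from the appropriate blocks. When $i,i_1,\dots,i_r$ are distinct, the $\pi_u$-average factors into the means $-u_j$. They fail to be distinct with probability at most $(r+1)^2/n$. So the error for this monomial is at most $2K^{r+1}(r+1)^2/n$. By Cauchy's estimates, the degree-$r$ Taylor coefficients of $H_n$ are $O((2K)^{-r})$, uniformly in $n$. The errors therefore sum to $O(1/n)$, which proves (4).

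*Step 3: a balance equation.* Let $i$ lie in block $b$, let $e_b$ be the $b$th unit vector, and let $G$ be a polynomial. Pairing the cases that differ only at $i$ gives
$$\mu[X_iG(M)]=-t_i\,\mu\!\left[(1-X_i)\,G(M+e_b/n)\,e^{n\Phi(M+e_b/n)-n\Phi(M)}\right].$$
Applying (4), we find that, uniformly over $i$ in block $b$,
$$\mathbb E\left[G(-V)\left(u_i-t_i(1+u_i)\,e^{(\partial_b\Phi)(-V)}\right)\right]=o(1).\tag{5}$$
The inner parenthesis is uniformly bounded. By uniform approximation, (5) therefore holds for every continuous $G$ on $[-K,0]^k$.

*Step 4: localization.* Pass to a subsequence on which the law of $V$ converges, and choose $v$ in the support of the limit. Put $\theta_b=(\partial_b\Phi)(-v)$. Given $\varepsilon>0$, choose a continuous $G\ge0$ with $G(-v)>0$, such that $G(-V)>0$ implies $V_b\le v_b+\varepsilon$ and $(\partial_b\Phi)(-V)\ge\theta_b-\varepsilon$ for all $b$. Then $\mathbb E\,G(-V)$ has a positive limit. Setting $\bar u_i=\mathbb E[G(-V)u_i]/\mathbb E\,G(-V)$, we obtain from (5)
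$$\frac{\bar u_i}{1+\bar u_i}\ge t_i\,e^{\theta_b-\varepsilon}-o(1).$$
Over block $b$, the average of $\bar u_i$ is at most $v_b+\varepsilon$. The average of $t_i$ is at least its geometric mean, and so at least $e^{-\gamma_b}$. Since $x/(1+x)$ is increasing and concave, averaging and letting $n\to\infty$ gives
$$\frac{v_b+\varepsilon}{1+v_b+\varepsilon}\ge e^{\theta_b-\varepsilon-\gamma_b}.$$
Letting $\varepsilon\to0$ proves both $v_b>0$ and the stated inequality. ■

**Proof of Theorem 3:** Differentiation shows that
$$c^*(\ell)=\min_{u>0}\left[\log\frac{1+u}u+\ell(1+2u)\right],\tag{6}$$
with the minimum at $1+2u=\sqrt{1+2/\ell}$. Take this $u$, and let $w=1+u$. For order 2, the sum in Lemma 3 is an affine function of $m-1$ numbers. Steepness bounds its absolute value by $\ell$ on $[0,1]^{m-1}$. The box $[-u,1+u]^{m-1}$ is that cube dilated about its center by $1+2u$, so the function is bounded there by $\ell(1+2u)$. Lemma 3 therefore applies with $\alpha=\beta=\ell(1+2u)$ and $s=e^{-c^*(\ell)}$.

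The ratings $R_m$ have the form in Lemma 4, with one block and $\Phi(M)=\ell M(1-M)$. Their order is at most 2, and their steepness is at most $\ell$ because $|\Phi'|\le\ell$ on $[0,1]$. If $\liminf c(R_m)<c^*(\ell)$, then Lemma 4 applies with some $\gamma_1<c^*(\ell)$. Since $\Phi'(-v)=\ell(1+2v)$, its conclusion contradicts (6). ■

**Proof of Theorem 4:** The maximum defining $c_d^+(\ell)$ tends to infinity as $(u,w)$ leaves compact subsets of its domain, so its minimum is attained. We may take $u\le w$ at the minimum: if $u>w$, replacing $u$ by $w$ makes both terms smaller than the old second term.

In a sensible model, $f_A=-\log\sigma_A\ge0$ for $1\le|A|\le d$. Removing feature $i$ from the prototype shows that $\sum_{A\ni i}f_A\le\ell$. Since $u\le w$ and $w>1$, a product of at most $d-1$ numbers from $[-u,w]$ lies in $[-uw^{d-2},w^{d-1}]$. So Lemma 3 applies with $\alpha=\ell uw^{d-2}$, $\beta=\ell w^{d-1}$, and $s=e^{-c_d^+(\ell)}$.

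The function $\log R_n=n\ell M_1\cdots M_d$ has degree $d$, has nonnegative coefficients, and is $\ell$-Lipschitz. So $R_n$ belongs to the class. Suppose that $\liminf c(R_n)<c^+_d(\ell)$, and choose exemplar models witnessing this. Their block averages of $\log(1/s_i)$ are nonnegative and bounded, and so converge along a subsequence. The hypothesis of Lemma 4 therefore holds for some $\gamma_1,\dots,\gamma_d$ whose mean $\bar\gamma$ is less than $c_d^+(\ell)$.

For each block $j$, interchange "present" and "absent" in all the other blocks, in both the ratings and the exemplars. This preserves the $s_i$ and turns $\Phi$ into $\ell M_j\prod_{b\ne j}(1-M_b)$. Apply Lemma 4, and write $u_j=v_j$ and $w_{jb}=1+v_b$ for the resulting $v$. We obtain
$$\gamma_j\ge\log\frac{1+u_j}{u_j}+\ell\prod_{b\ne j}w_{jb},\qquad\gamma_b\ge\log\frac{w_{jb}}{w_{jb}-1}+\ell\,u_j\prod_{b'\ne j,b}w_{jb'}\quad(b\ne j).$$
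Let $u$ be the geometric mean of the $d$ numbers $u_j$, and $w$ that of the $d(d-1)$ numbers $w_{jb}$. Average the first inequality over $j$, and the second over all pairs $(j,b)$ with $b\ne j$. The logarithmic terms are convex functions of $\log u_j$ and $\log w_{jb}$, respectively. Jensen's inequality for those terms, together with the arithmetic-geometric mean inequality for the products, gives
$$\bar\gamma\ge\log\frac{1+u}u+\ell w^{d-1},\qquad\bar\gamma\ge\log\frac w{w-1}+\ell uw^{d-2}.$$
Thus $\bar\gamma\ge c_d^+(\ell)$, a contradiction.

Finally, choosing $u=1$ and $w=1+1/d$ gives $c_d^+(\ell)\le\log(d+1)+e\ell$. For a lower bound, note that the first term of the maximum is at least $\ell d$ if $w^{d-1}\ge d$. Otherwise $(w-1)/w\le\log w<(\log d)/(d-1)$, and the second term is at least $\log(d-1)-\log\log d$. Hence $c_d^+(\ell)/\log d\to1$. ■

### Proof of the Approximation Theorem

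**Proof of Theorem 5:** Normalize $R$ to sum to 1. Choose $c''>c'$ and $\eta>0$ with $c''+\eta<c(R)$. The set $\mathcal S$ of vectors $s\in(0,1]^m$ with specificity at most $c''$ is compact. For $s\in\mathcal S$, the vector $t=e^{-\eta}s$ has specificity less than $c(R)$, so Lemma 1(b) gives $\min_E\Lambda_t(E)<0$. By compactness, there is a $\beta>0$ such that this minimum is at most $-\beta$ throughout $\mathcal S$.

Take an exemplar model on the $N$ copies with specificity at most $c'$. By Markov's inequality, the number $N'$ of copies whose parameters lie in $\mathcal S$ is at least $(1-c'/c'')N$. For each such copy, take the corresponding $t$ and a minimizing $E$, and form the statistic
$$\prod_{i:\,X_i\ne E_i}(-t_i)\in[-1,1]$$
from that copy's features.

Under $R^{\otimes N}$, these statistics are independent with means at most $-\beta$. Under the exemplar model, conditional on the exemplar drawn, they are independent with nonnegative means, by Lemma 1(a) for a single exemplar. Consider the event that their average is at most $-\beta/2$. By Hoeffding's inequality, it has probability at least $1-e^{-N'\beta^2/8}$ under $R^{\otimes N}$, and at most $e^{-N'\beta^2/8}$ under the exemplar model. The theorem follows with $\delta=(1-c'/c'')\beta^2/8$. ■
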